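# Two-Sided Link Prediction on Knowledge Graphs: Conditional Message Passing Collapses to Bellman-Ford

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional message passing neural networks (C-MPNNs), such as NBFNet, are standard models for inductive link prediction. They grew out of the generalized Bellman-Ford algorithm, but their non-linearities make them strictly more expressive. That comparison concerns one direction of a query, whereas knowledge graph completion queries every fact from both its head and its tail. We show that the additional power disappears when both directions are required. If C-MPNNs can rank both heads and tails according to a smooth score, then that score is computed by the generalized Bellman-Ford algorithm over a matrix semiring, with unconditioned edge weights and a decoder. The networks are unrestricted and may be chosen anew for each query. Without inverse relations, or without counting, we prove such a collapse for all scores computed from both ends, and we obtain exact logical characterizations. An explicit classifier shows that the collapse fails when inverse relations, counting and non-smooth scores are allowed together.

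## 1 Introduction

Link prediction on a knowledge graph asks how plausible a missing fact $q(u,v)$ is. Models are evaluated on two kinds of queries: they rank the tails for $q(u,?)$ and the heads for $q(?,v)$. Neural Bellman-Ford Networks (NBFNets) [22] answer either query in a single pass, by marking the known entity and running message passing.

Zhu et al. [22] derived this architecture from the generalized Bellman-Ford algorithm, which sums over walks in a semiring. Huang, Romero, Ceylan and Barceló [8] pointed out that non-linearities break this correspondence. They introduced C-MPNNs, located the strength of these models in conditioning, and characterized them by an *asymmetric* Weisfeiler-Leman test.

The asymmetry has a cost. Consider the rule body

$$\exists z\,\big(\mathit{founded}(x,z)\wedge \mathit{worksFor}(x,z)\wedge \mathit{makes}(z,y)\big).$$

A network conditioned on $x$ evaluates it easily. Conditioned on $y$, a candidate $x$ can learn that it founded a maker of $y$ and that it works for a maker of $y$. In general it cannot learn whether these are the same company.

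The plausibility of a fact does not depend on which end is queried. To understand C-MPNNs as link predictors, we therefore need to know which scores they can handle *from both ends*. The answer leads back to the algorithm they came from.

Our contributions are the following.

- **A collapse theorem.** C-MPNNs can rank a smooth score from both ends if and only if Bellman-Ford networks compute it (Theorem 5.1). In a Bellman-Ford network, all conditioned propagation is linear. Smoothness restricts only the target score, so the C-MPNNs may use ReLU, any aggregation, global readouts and any depth.
- **A test for rules.** We give a syntactic criterion for when a weighted set of rules, or a union of conjunctive queries, can be ranked from both ends (Corollary 5.2).
- **Logical characterizations.** With no assumption on the score, we characterize what is computable from both ends without inverse relations (Theorem 5.3) and with max aggregation (Theorem 5.4). The answers are walk counts and nested path queries, respectively.
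- **Sharpness.** With inverse relations and counting, there is a non-smooth classifier that is computable from both ends but by no Bellman-Ford network (Proposition 5.5).

## 2 Related work and motivation

The expressiveness results we know of fix the conditioned node. Huang et al. [8] characterize C-MPNNs by the test $\mathsf{rawl}_2$ and, following Barceló et al. [2], by a graded modal logic. Qiu et al. [13] describe the rules that such networks learn, and Soeteman and ten Cate [17] study nested individualization. Kuusisto and Lutz [9] survey the area. NeuralLP [20] and DRUM [15] are path-based by construction. Our results show that a path-based form is forced by the task.

The closest technical work concerns homomorphism counts. Dvořák [7] relates color refinement to trees. Zhang et al. [21] show that subgraph GNNs with a marked node count the patterns that become forests when that node is deleted. Lanzinger and Barceló [10] treat linear combinations of counts. These results suggest intersecting the pattern classes of the two directions, and for finite linear combinations our argument is a rooted, single-graph version of their methods. For general scores, however, this intersection gives the wrong answer (Proposition 5.5), so other arguments are needed.

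We use several known tools: twisted covers [1, 4], linear independence of homomorphism counts [11], the isolation of one count by graph products [5, 16], and covers that contain a prescribed subgraph [18]. Taylor expansions in homomorphism densities appear in [6]. Theorem 5.3 is related to the theorem that equivalent weighted automata are linked by coverings and co-coverings [3]. The path queries of Theorem 5.4 are a form of nested regular expressions [12], with negation in tests and without the Kleene star.

## 3 Background

### 3.1 Knowledge graphs and invariants

**Knowledge graphs.** Fix a finite set $R$ of relation types. A *knowledge graph* $G=(V,E)$ is a finite set of nodes with a set of facts $r(a,b)$, where $r\in R$ and $a\ne b$. There are no node features. The augmented graph $G^+$, over $R^+=R\cup\{r^-\mid r\in R\}$, also contains $r^-(b,a)$ for each fact $r(a,b)$. We write $\mathcal N_r(w)=\{z\mid r(z,w)\}$.

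Distances, components and cycles refer to the undirected multigraph with one edge per fact of $G$. In particular, two facts on the same pair of nodes form a cycle.

**Scores.** A *rooted graph* $(G,u,v)$ has two distinct *roots* $u,v$. Its other nodes are *inner*. A *score* $S$ is an isomorphism-invariant real function of rooted graphs. We read $S(G,u,v)$ as the plausibility of $q(u,v)$, for a fixed query relation $q$. A score is *$T$-local* if it depends only on the rooted subgraph induced by the nodes within distance $T$ of a root.

**Patterns.** A *pattern* $F$ is a rooted graph with roots $x,y$. Homomorphisms preserve facts and each root. We write $\hom(F;G,u,v)$ for their number. A pattern is *anchored* if each of its components contains a root.

### 3.2 Conditional message passing neural networks

A *C-MPNN* with source $p$ starts from features $\mathbf h^{(0)}_{w|p}$ that depend only on whether $w=p$. It iterates

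$$\mathbf h^{(t+1)}_{w|p}=\mathrm{Upd}\Big(\mathbf h^{(f(t))}_{w|p},\ \mathrm{Agg}\{\!\{\mathrm{Msg}_r(\mathbf h^{(t)}_{z|p})\mid r\in R^+,\,z\in\mathcal N_r(w)\}\!\},\ \mathrm{Read}\{\!\{\mathbf h^{(t)}_{z|p}\mid z\in V\}\!\}\Big),$$

where $f(t)\le t$. A decoder maps the last feature to a real number. All these functions are arbitrary and may depend on the layer. Networks run on $G^+$ unless stated otherwise. An *R-MPNN* is such a network with neither source nor readout.

The corresponding colors are $c_p^{(0)}(w)=\mathbb 1_{w=p}$ and

$$c_p^{(t+1)}(w)=\big(c_p^{(t)}(w),\{\!\{(r,c_p^{(t)}(z))\mid r\in R^+,\,z\in\mathcal N_r(w)\}\!\}\big).$$

This is the test $\mathsf{rawl}_2^+$ of [8]. Starting from a constant coloring gives the unconditioned colors $c^{(t)}$. We write $w\sim_p w'$ if $c_p^{(t)}(w)=c_p^{(t)}(w')$ for all $t$. We use two known facts.

- **(F1)** For fixed $G$ and $p$, every C-MPNN gives equal features to nodes $w\sim_p w'$, and some C-MPNN separates all other pairs of nodes [8, Theorem 5.1]. Without readout, $\mathbf h^{(T)}_{w|p}$ is a function of $c_p^{(T)}(w)$, the same function on all graphs.
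- **(F2)** A partition is *equitable* if, for all classes $C,D$ and all $r\in R^+$, the number $|\mathcal N_r(w)\cap D|$ is the same for every $w\in C$. The relation $\sim_p$ is the coarsest equitable partition that has $\{p\}$ as a class.

## 4 Two-sided link prediction

**Definition 4.1.** A score $S$ is *tail-rankable* if for every $G$ and $u$ there is a C-MPNN with source $u$ whose output is larger at $v$ than at $v'$ whenever $S(G,u,v)>S(G,u,v')$. It is *head-rankable* if the same holds with the two roots exchanged. It is *two-sided* if it is both.

This asks very little of the networks. They need only get the order right, and they may depend on the graph and on the query. By (F1), $S$ is two-sided exactly when

$$v\sim_u v'\Rightarrow S(G,u,v)=S(G,u,v'),\qquad u\sim_v u'\Rightarrow S(G,u,v)=S(G,u',v).\tag{1}$$

Filtered ranking, which ignores known facts, is covered by setting $S$ to zero when $q(u,v)\in E$.

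### 4.1 Bellman-Ford networks

A $T$-layer *Bellman-Ford network* first computes features $\mathbf g_w$ with a $T$-layer R-MPNN. It assigns to each fact $r(w,v)$ of $G^+$ a square matrix $\mathbf W_r(\mathbf g_w,\mathbf g_v)$. It then runs the generalized Bellman-Ford algorithm over the semiring of real matrices:

$$\mathbf M^{(0)}_{v|u}=\mathbb 1_{u=v}\,\mathbf I,\qquad \mathbf M^{(t+1)}_{v|u}=\mathbf M^{(0)}_{v|u}+\sum_{r\in R^+}\sum_{w\in\mathcal N_r(v)}\mathbf M^{(t)}_{w|u}\,\mathbf W_r(\mathbf g_w,\mathbf g_v).$$

Its output is $\mathsf{dec}(\mathbf g_u,\mathbf g_v,\mathbf M^{(T)}_{v|u})$, for an arbitrary decoder. The matrix $\mathbf M^{(T)}_{v|u}$ is the sum, over all walks from $u$ to $v$ of length at most $T$, of the product of their weights. One pass from either end therefore gives the same score.

The associated test $\mathsf{bf}^{(T)}(u,v)$ consists of $c^{(T)}(u)$, $c^{(T)}(v)$, and the multiset of *traces*

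$$\big(c^{(T)}(w_0),r_1,c^{(T)}(w_1),\dots,r_\ell,c^{(T)}(w_\ell)\big)$$

of the walks $u=w_0,\dots,w_\ell=v$ in $G^+$ with $\ell\le T$. We write $\mathsf{bf}(u,v)$ for the sequence of these values over all $T$.

**Proposition 4.2.** *The $T$-layer Bellman-Ford networks compute exactly the functions of $\mathsf{bf}^{(T)}$. Moreover, $v\sim_u v'$ implies $\mathsf{bf}(u,v)=\mathsf{bf}(u,v')$, and $u\sim_v u'$ implies $\mathsf{bf}(u,v)=\mathsf{bf}(u',v)$.*

### 4.2 Smooth scores

For $\mathbf m\in\mathbb N^V$, the *blow-up* $G[\mathbf m]$ has nodes $(w,i)$ for $1\le i\le m_w$. It has a fact $r((w,i),(z,j))$ whenever $r(w,z)\in E$. Setting $m_w=0$ deletes $w$.

A function on $[0,\infty)^V$ is *tame* if it is the restriction of a real-analytic function on an open neighborhood and is first-order definable, with parameters, in $(\mathbb R,+,\cdot,<,\exp)$.

**Definition 4.3.** A score $S$ is *smooth* if for every $(G,u,v)$ there is a tame function $\hat S_{G,u,v}$ such that

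$$\hat S_{G,u,v}(\mathbf m)=S\big(G[\mathbf m],(u,1),(v,1)\big)\quad\text{for all }\mathbf m\in\mathbb N^V\text{ with }m_u,m_v\ge1.$$

Thus a smooth score responds analytically to the duplication and deletion of entities. Call a map between Euclidean spaces *admissible* if it is definable and everywhere analytic. Examples are polynomials, sigmoid, tanh, softplus, SiLU, layer normalization with $\varepsilon>0$, and their compositions.

**Proposition 4.4.** *The following scores are smooth:*

1. *the number of tuples $\bar w$ such that $(u,v,\bar w)$ satisfies a given quantifier-free formula;*
2. *the output of a message passing network that marks $u$, $v$ or both, aggregates and reads out by sums, and otherwise uses admissible maps;*
3. *any admissible function of finitely many smooth scores.*

## 5 Characterizing the expressive power

### 5.1 A Bellman-Ford characterization

**Theorem 5.1.** *For a smooth score $S$, the following are equivalent.*

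1. *$S$ is two-sided.*
2. *In every graph $G$, $\mathsf{bf}(u,v)=\mathsf{bf}(u',v')$ implies $S(G,u,v)=S(G,u',v')$.*
3. *For every graph $G$, some Bellman-Ford network computes $S(G,\cdot,\cdot)$ exactly.*

*If these conditions hold and $S$ is $T$-local, then a single $(2T+1)$-layer Bellman-Ford network computes $S$ on all graphs.*

The proof continues $S$ analytically to the point where every entity has multiplicity zero. The Taylor coefficients at that point are linear combinations of homomorphism counts, and each of them inherits (1). This forces every pattern that occurs to have the following shape.

A pattern is a *theta pattern* if every component of $F-\{x,y\}$ that is adjacent to a root is a tree and is joined to each root by at most one fact. An anchored theta pattern thus consists of internally disjoint paths between the roots, with trees hanging from the paths and the roots.

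**Corollary 5.2.** *Let $F_1,\dots,F_k$ be pairwise non-isomorphic patterns.*

1. *A score $\sum_i a_i\hom(F_i;\cdot)$ with all $a_i\neq0$ is two-sided if and only if every $F_i$ is a theta pattern. Otherwise, for every $N$ there is a query with two candidates that every C-MPNN ties and whose scores differ by more than $N$.*
2. *Suppose that every homomorphism $F_i\to F_j$ is an isomorphism, so that the union of the corresponding conjunctive queries is minimal. This union is two-sided if and only if every $F_i$ is a theta pattern.*

In a Markov logic network [14] with quantifier-free formulas, the log-odds of a fact given all other facts is a linear combination of the counts in Proposition 4.4(1). By Lemma A.1, it can be rewritten effectively as a combination of homomorphism counts. For rational weights, item (1) therefore decides whether C-MPNNs can rank by these conditional probabilities in both directions.

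Theorem 5.1 also applies when $S$ is the output of a network from Proposition 4.4(2). Suppose such a C-MPNN scores tails using any distinction beyond $\mathsf{bf}$. Then there is a head query that no C-MPNN ranks consistently with it.

### 5.2 Logical characterization

We now drop every assumption on the score and consider fixed networks. Let $\mathcal A$ and $\mathcal B$ be C-MPNNs without readout. Write $\mathcal A(G,u,v)$ for the output of $\mathcal A$ at $v$ with source $u$. Write $\mathcal B(G,u,v)$ for the output of $\mathcal B$ at $u$ with source $v$. The two networks *compute $S$ from both ends* if both outputs equal $S$ on all rooted graphs.

**Without inverse relations.** In the *directed setting*, $\mathcal A$ runs on $G$ itself, as in the basic model of [8], and $\mathcal B$ runs on $G$ with all facts reversed. For a nonempty word $\omega$ over $R$, let $n_\omega(u,v)$ count the directed walks from $u$ to $v$ labeled $\omega$.

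**Theorem 5.3.** *In the directed setting:*

1. *A score is computed from both ends by $T$-layer C-MPNNs if and only if it is a function of $(n_\omega)_{|\omega|\le T}$.*
2. *If $T$-layer networks satisfy $|\mathcal A-\mathcal B|\le\delta$ on all rooted graphs, then $\mathcal A$ is everywhere within $2\delta$ of such a function.*
3. *A first-order classifier $\varphi(x,y)$ is computed from both ends if and only if it is equivalent, for $x\ne y$, to a Boolean combination of conditions $n_\omega(x,y)\ge N$.*

**Without counting.** We return to $G^+$. A C-MPNN is *counting-free* if its aggregation ignores multiplicities, as max and min do. *Modal formulas* are built from $\top$ using $\neg$, $\wedge$ and $\langle r\rangle$ for $r\in R^+$. Here $\langle r\rangle\alpha$ holds at $w$ if $r(w,z)$ for some $z$ satisfying $\alpha$. A *nested path query* has the form

$$\exists z_1\cdots z_{\ell-1}\ \big(\alpha_0(x)\wedge r_1(x,z_1)\wedge\alpha_1(z_1)\wedge\dots\wedge r_\ell(z_{\ell-1},y)\wedge\alpha_\ell(y)\big),$$

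where $\ell\ge1$, the $r_i$ are in $R^+$, and the $\alpha_i$ are modal formulas.

**Theorem 5.4.** *A score is computed from both ends by counting-free C-MPNNs if and only if it is a function of the truth values of finitely many nested path queries. In particular, the classifiers so computed are exactly the Boolean combinations of nested path queries.*

Both proofs modify the graph repeatedly, each time in a way that one of the two networks cannot see. Two modifications suffice in the directed setting. With inverse relations, removing the cycles that avoid one root creates new cycles that avoid the other. We show that alternating between the roots eventually eliminates every small pattern not implied by theta patterns. A second alternation then brings the graph into a normal form.

### 5.3 Locating $\mathsf{bf}$ in the relational WL landscape

One might expect a collapse for all scores and all networks. This is false.

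**Proposition 5.5.** *There is a first-order classifier $\varphi$ that is computed from both ends by C-MPNNs with sum aggregation and inverse relations, and a graph with pairs $(u,v)$ and $(u',v')$ such that $\mathsf{bf}(u,v)=\mathsf{bf}(u',v')$ but $\varphi(u,v)\neq\varphi(u',v')$.*

The classifier checks by exact counting that the source identifies the other root. On such inputs, one mark does the work of two. The example also shows that $\mathsf{rawl}_2^+$ separates pairs that $\mathsf{bf}$ does not. In turn, $\mathsf{bf}$ is strictly finer than the pair of unconditioned node colors, as a directed triangle shows.

The table summarizes the results.

| Inverse relations | Counting | Scores | Available from both ends |
|---|---|---|---|
| yes | yes | smooth | functions of colored walk counts |
| no | yes | all | functions of directed walk counts |
| yes | no | all | functions of nested path queries |
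| yes | yes | all | includes scores beyond $\mathsf{bf}$ |

## 6 Outlook and limitations

In the first three settings of the table, three natural goals are incompatible: one conditional pass per query, agreement between head and tail queries, and expressive power beyond Bellman-Ford. If the first two are kept, all non-linearity can be placed in an unconditioned encoder and in the decoder. The encoder then runs once per graph and is shared by all queries.

We do not characterize the last row of the table. Theorem 5.1 concerns exact rankings on all graphs and gives no bound on the average error over a particular dataset. It also says nothing about numerical precision or ease of training, and we report no experiments. Graphs with node features or self-loops, and facts of higher arity, are left for future work.

## A Proofs of technical statements

### A.1 Proofs of the results from Section 4

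**Proof of Proposition 4.2.** The feature $\mathbf g_w$ is a function of $c^{(T)}(w)$. The weight of a walk is therefore a function of its trace, and the output is a function of $\mathsf{bf}^{(T)}$.

Conversely, there are countably many colors, so an R-MPNN can encode $c^{(T)}$ injectively. Choose algebraically independent reals $\xi_{i,a}$, indexed by $1\le i\le T$ and by triples $a=(\text{color},\text{relation},\text{color})$. Give a fact with triple $a$ the matrix, indexed by $\{0,\dots,T\}$, whose $(i-1,i)$ entry is $\xi_{i,a}$ and whose other entries vanish.

The $(0,\ell)$ entry of $\mathbf M^{(T)}_{v|u}$ is then the sum of $\xi_{1,a_1}\cdots\xi_{\ell,a_\ell}$ over all walks of length $\ell$ from $u$ to $v$. Distinct traces give distinct monomials. Hence the input of the decoder determines $\mathsf{bf}^{(T)}(u,v)$.

Finally, $\sim_u$ refines every $c^{(T)}$. By (F2) and induction on the length, the number of walks from $u$ to $w$ with a given trace depends only on the $\sim_u$-class of $w$. Reversing the walks gives the claim for $\sim_v$. ∎

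The *atomic type* of a tuple records the facts and equalities among its entries.

**Lemma A.1.** *For any real function $\gamma$ of atomic types, the score $\sum_{\bar w\in V^k}\gamma(u,v,\bar w)$ is a finite linear combination of homomorphism counts. The counts of pairwise non-isomorphic patterns are linearly independent.*

*Proof.* The indicator of an atomic type is a product of factors $A$ and $1-A$, where $A$ is the indicator of an atom. Expand the product and identify variables according to the equality atoms. The sum of each resulting term is zero if it forces $x=y$ or a loop, and is a homomorphism count otherwise.

For independence [11], write $\hom(F;\cdot)$ as the number of injective homomorphisms from $F$, plus such numbers for quotients of $F$ with fewer nodes. This change of basis is triangular. The injective counts are independent: their matrix of values on patterns, ordered by the total number of nodes and facts, is triangular with positive diagonal. ∎

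**Proof of Proposition 4.4.** We have

$$\hom\big(F;G[\mathbf m],(u,1),(v,1)\big)=\sum_{h:F\to(G,u,v)}\ \prod_{z\text{ inner}}m_{h(z)},\tag{2}$$

which is a polynomial in $\mathbf m$. Together with Lemma A.1, this gives (1).

For (2), all non-root copies of a node $w$ have the same feature in each layer. Keep one vector $\mathbf h_w$ for these copies, and one vector for each of the two roots. A sum of a map $\phi$ over all copies of a set $X\subseteq V$ equals

$$\sum_{w\in X}m_w\,\phi(\mathbf h_w)+\sum_{p\in X\cap\{u,v\}}\big(\phi(\mathbf h_{(p,1)})-\phi(\mathbf h_p)\big).$$

Use this expression to define all these vectors for all real $\mathbf m$. At the integer points of Definition 4.3, a vector that represents no node has total coefficient zero, so the recursion agrees with the network. By induction on the layer, every vector is an admissible function of $\mathbf m$.

Item (3) holds because definability and analyticity are preserved by composition. ∎

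### A.2 Proofs of Theorem 5.1 and Corollary 5.2

Note that $F$ is a theta pattern exactly when the component of $y$ in $F-x$ and the component of $x$ in $F-y$ are both trees.

**Lemma A.2.** *If $F$ is a theta pattern, then in each graph $G$ the value $\mathsf{bf}(u,v)$ determines $\hom(F;G,u,v)$. If, in addition, all nodes of $F$ are within distance $T$ of a root, then this count is a function of $\mathsf{bf}^{(2T+1)}(u,v)$, the same function on all graphs.*

*Proof.* The count factors over the facts between $x$ and $y$ and over the components $D$ of $F-\{x,y\}$. The facts between the roots are determined by the walks of length one. For the components, we use a standard fact [7]: the number of homomorphisms from a rooted tree of depth at most $t$ that send its root to $w$ is a function of $c^{(t)}(w)$.

- If $D$ is adjacent to neither root, its factor depends only on $G$.
- If $D$ is adjacent to one root, its factor is a rooted tree count at $u$ or at $v$.
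- If $D$ is adjacent to both roots, it forms an $x$–$y$ path with hanging trees. Its factor is a sum, over the walks with the labels of that path, of products of rooted tree counts. Each summand is a function of the trace.

Under the distance assumption the first case does not occur. The paths then have length at most $2T+1$, and the hanging trees have depth at most $T$. ∎

**Lemma A.3.** *Suppose the component of $y$ in $F-x$ contains a cycle. Then there are a graph $G$, nodes $u$ and $v\sim_u v'$, and a fact-preserving map $\pi:G\to F$ with $\pi(u)=x$ and $\pi(v)=\pi(v')=y$, such that:*

1. $\hom(F;G,u,v)>\hom(F;G,u,v')$;
2. *no homomorphism $h:F\to(G,u,v')$ satisfies $\pi h=\mathrm{id}$.*

*Proof.* Fix a fact $e$ on the cycle. The nodes of $G$ are $u$, lying over $x$, and four nodes $(z,i,a)$ over each $z\ne x$, where $i,a\in\mathbb F_2$. The facts are as follows.

- A fact between $x$ and $z$ is copied between $u$ and all four nodes over $z$.
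- The fact $e=r(z,z')$ gives the facts $r((z,i,a),(z',i,a+i))$.
- Every other fact $r(z,z')$ gives the facts $r((z,i,a),(z',i,a))$.

The fibers of $\pi$ form an equitable partition with class $\{u\}$. Hence $v=(y,0,0)$ and $v'=(y,1,0)$ satisfy $v\sim_u v'$. A walk around the cycle in the part $i=1$ changes $a$, which proves (2).

For (1), group the homomorphisms $h$ by the endomorphism $g=\pi h$ of $F$. Given $g$, the nodes in $g^{-1}(x)$ must go to $u$, and the components of $F-g^{-1}(x)$ are lifted independently. A lift of a component is determined by the image of one node, and it always exists when that image has $i=0$.

The components avoiding $y$ therefore contribute the same positive factor to both counts. The component of $y$ contributes $1$ for $v$ and at most $1$ for $v'$. By (2), it contributes $0$ for $v'$ when $g=\mathrm{id}$. ∎

**Lemma A.4.** *Let $P=\sum_i a_i\hom(F_i;\cdot)$ be a finite sum with all $a_i\ne0$ and pairwise non-isomorphic $F_i$. If $P$ is two-sided, then every $F_i$ is a theta pattern.*

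*Proof.* Let $v\sim_u v'$ in $G$, and let $(H,a,b)$ be any rooted graph. The product $G\times H$ has a fact $r((w,z),(w',z'))$ when $r(w,w')$ holds in $G$ and $r(z,z')$ holds in $H$.

The sets $C\times\{z\}$, where $C$ is a $\sim_u$-class, form an equitable partition of the product. So $(v,b)\sim_{(u,a)}(v',b)$. Homomorphism counts are multiplicative over products, and (1) gives

$$\sum_i a_i\big(\hom(F_i;G,u,v)-\hom(F_i;G,u,v')\big)\hom(F_i;H,a,b)=0.$$

This holds for all $(H,a,b)$, so every difference vanishes by Lemma A.1. By Lemma A.3, the component of $y$ in each $F_i-x$ is a tree. Exchanging the roots finishes the proof. ∎

**Lemma A.5.** *A tame function that vanishes at all points with positive integer coordinates vanishes identically.*

*Proof.* By Wilkie's theorem [19], every definable subset of $\mathbb R$ is a finite union of points and intervals. In one variable, the zero set is infinite and therefore contains an interval. Analyticity then gives the claim. For several variables, apply this to one coordinate at a time. ∎

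In particular, $\hat S_{G,u,v}$ is unique. Let $S_k(G,u,v)$ be the coefficient of $\lambda^k$ in the Taylor series of $\hat S_{G,u,v}(\lambda\mathbf 1)$ at $\lambda=0$.

**Lemma A.6.** *Let $S$ be smooth. Each $S_k$ is a finite linear combination of homomorphism counts. If $S$ is two-sided, so is $S_k$. If $S$ is $T$-local, so is $S_k$.*

*Proof.* By the chain rule,

$$S_k(G,u,v)=\frac1{k!}\sum_{\bar w\in V^k}\partial_{w_1}\cdots\partial_{w_k}\hat S_{G,u,v}(\mathbf 0).$$

Fix $\bar w$, and let $G'$ be the subgraph induced by $\{u,v,w_1,\dots,w_k\}$. The summand depends only on the restriction of $\hat S_{G,u,v}$ to the vectors supported on $G'$. This restriction agrees with $\hat S_{G',u,v}$ at positive integer points, and hence everywhere by Lemma A.5. So the summand depends only on the atomic type of $(u,v,\bar w)$, and Lemma A.1 applies.

Next let $v\sim_u v'$ and $n\ge1$. Partition $G[n\mathbf 1]$ into $\{(u,1)\}$, the set of remaining copies of $u$, and the sets $C\times\{1,\dots,n\}$ for the other $\sim_u$-classes $C$. This partition is equitable, so

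$$(v,1)\sim_{(u,1)}(v',1)\quad\text{in }G[n\mathbf 1].\tag{3}$$

If $S$ is two-sided, then $\hat S_{G,u,v}(\lambda\mathbf 1)$ and $\hat S_{G,u,v'}(\lambda\mathbf 1)$ agree at all positive integers $\lambda$. By Lemma A.5 they have the same Taylor coefficients. The argument for heads is symmetric.

Finally, let $G'$ be induced by the nodes within distance $T$ of a root. In $G[n\mathbf 1]$ and $G'[n\mathbf 1]$, the nodes within distance $T$ of a root induce the same subgraph. If $S$ is $T$-local, Lemma A.5 again gives $S_k(G,u,v)=S_k(G',u,v)$. ∎

**Proof of Theorem 5.1.** On a fixed finite graph, the partitions defined by $\mathsf{bf}^{(T)}$ become finer with $T$ and stabilize. So Proposition 4.2 shows that conditions (2) and (3) of the theorem are equivalent, and that they imply two-sidedness. This part does not use smoothness.

Now let $S$ be two-sided. By Lemmas A.6 and A.4, each $S_k$ is a linear combination of counts of theta patterns. If $\mathsf{bf}(u,v)=\mathsf{bf}(u',v')$ in $G$, then Lemma A.2 gives $S_k(G,u,v)=S_k(G,u',v')$ for every $k$. The functions $\hat S_{G,u,v}(\lambda\mathbf 1)$ and $\hat S_{G,u',v'}(\lambda\mathbf 1)$ are analytic on $[0,\infty)$ and have the same Taylor series at $0$. They therefore agree at $\lambda=1$, which is condition (2).

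Suppose that $S$ is also $T$-local, and let $F$ occur in $S_k$ with a nonzero coefficient. Let $F'$ be the subgraph of $F$ induced by the nodes within distance $T$ of a root. For every rooted graph $H$, locality gives $S_k(F\times H)=S_k(F'\times H)$. Multiplicativity and linear independence yield $\hom(F;F)=\hom(F;F')$. The identity is counted on the left, so $F'=F$.

By the second part of Lemma A.2, every $S_k$ is now a function of $\mathsf{bf}^{(2T+1)}$, the same function on all graphs. The analytic argument above transfers this to $S$. Proposition 4.2 provides the network. ∎

**Proof of Corollary 5.2.** In both items, sufficiency follows from Lemma A.2 and Proposition 4.2.

(1) Necessity is Lemma A.4. If the score is not two-sided, then up to exchanging the roots there are $v\sim_u v'$ with different scores. By equation (3), every C-MPNN ties $(v,1)$ and $(v',1)$ in $G[n\mathbf 1]$. By equation (2), the difference of their scores is a polynomial in $n$, and it is nonzero at $n=1$. Its constant term comes from patterns without inner nodes. That term vanishes, because $v$ and $v'$ have the same facts with $u$. So the polynomial is unbounded.

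(2) Suppose the union is two-sided and $F_i$ is not a theta pattern. Up to exchanging the roots, Lemma A.3 applies to $F_i$. The union holds at $(u,v)$, and hence at $(u,v')$. So there is a homomorphism $h:F_j\to(G,u,v')$ for some $j$. By minimality, $g=\pi h$ is an isomorphism. Then $hg^{-1}$ contradicts Lemma A.3(2). ∎

### A.3 Proof of Theorem 5.3

In this subsection, colors are computed without inverse facts. The *forward color* of $(G,u,v)$ is $c_u^{(T)}(v)$ in $G$. Its *backward color* is $c_v^{(T)}(u)$ in the reversed graph. The forward color determines $\mathcal A$, and the backward color determines $\mathcal B$. Each of them determines $n_\omega(u,v)$ for $|\omega|\le T$, by induction on $|\omega|$.

**Item (2).** Construct $G_1$ by adding to $G$ a new node for each directed walk $\sigma$ of length at most $T$ that ends at $v$ and avoids $u$. Let $v_1$ be the node of the trivial walk. For each such $\sigma$ of length less than $T$, starting at $w$, and for each fact $r(z,w)$ of $G$, add

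$$r(u,\sigma)\ \text{ if }z=u,\qquad r(\sigma',\sigma)\ \text{ otherwise},$$

where $\sigma'$ is $\sigma$ preceded by that fact.

No new fact enters an old node, so the old nodes keep their colors. By induction on $t$, a node $\sigma$ has the same color $c_u^{(t)}$ as its starting node whenever $|\sigma|+t\le T$. Thus $(G_1,u,v_1)$ has the same forward color as $(G,u,v)$. Note that $v_1$ has no outgoing facts.

The nodes of $G_2$ are $v_1$ and the directed walks of $G_1$ of length at most $T$ that start at $u$ and avoid $v_1$. Let $u_2$ be the trivial walk. For each such $\sigma$ of length less than $T$, ending at $w$, and for each fact $r(w,z)$ of $G_1$, include

$$r(\sigma,v_1)\ \text{ if }z=v_1,\qquad r(\sigma,\sigma')\ \text{ otherwise},$$

where $\sigma'$ is $\sigma$ followed by that fact. The node $v_1$ has no outgoing facts in either graph. So the same induction shows that $(G_2,u_2,v_1)$ and $(G_1,u,v_1)$ have the same backward color. Consequently,

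$$|\mathcal A(G)-\mathcal A(G_2)|\le|\mathcal A(G_1)-\mathcal B(G_1)|+|\mathcal B(G_2)-\mathcal A(G_2)|\le2\delta.$$

The graph $G_2-v_1$ is a tree directed away from $u_2$. The colors $c_{u_2}^{(t)}$ of one of its nodes depend only on the word that leads to it. The facts entering $v_1$ correspond bijectively to the directed walks from $u_2$ to $v_1$, and these have length at most $T$. So the forward color of $G_2$ is determined by its counts $(n_\omega)_{|\omega|\le T}$. These equal the counts of $G$, because each step preserved one of the two colors. This proves (2).

**Item (1).** Necessity is the case $\delta=0$. Conversely, a linear network with one coordinate per word computes all the counts from either end, and the decoder applies the given function.

**Item (3).** Sufficiency follows from (1). For necessity, let $\varphi$ have quantifier rank $k$. By (1), its value is unchanged when $G$ is replaced by the graph that consists of $n_\omega(u,v)$ internally disjoint directed $u$–$v$ paths labeled $\omega$, for each $|\omega|\le T$.

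Take two such graphs in which the numbers $\min(n_\omega,k)$ agree. Duplicator wins the $k$-round Ehrenfeucht-Fraïssé game on them. She pairs each newly visited path with an unvisited path that has the same label, and copies positions within paired paths. So $\varphi$ depends only on these finitely many truncated counts. ∎

### A.4 Proof of Theorem 5.4

**Types.** An *arc* is a fact of the augmented graph, viewed as a directed labeled edge. Each arc $e$ has an inverse $\bar e$. A walk is *reduced* if no arc is immediately followed by its inverse. For a root $p$, let $\mathrm{tp}^p_0(w)=\mathbb 1_{w=p}$ and

$$\mathrm{tp}^p_{t+1}(w)=\big(\mathrm{tp}^p_t(w),\ \{(r,\mathrm{tp}^p_t(z))\mid r(w,z)\text{ is an arc}\}\big).$$

Define $\mathrm{tp}_t$ in the same way, starting from a constant. For each $t$ there are finitely many types, and each value of $\mathrm{tp}_t$ is defined by a modal formula.

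The $T$-layer counting-free networks without readout compute exactly the functions of $\mathrm{tp}^p_T$. Indeed, their features are determined by the types, and max aggregation of one-hot encodings computes the types. For large $t$, a nested path query is determined by $\mathrm{tp}^u_t(v)$ and also by $\mathrm{tp}^v_t(u)$. This proves sufficiency.

For necessity, fix $T\ge1$ and functions $\phi,\psi$ with

$$S(G,u,v)=\phi(\mathrm{tp}^u_T(v))=\psi(\mathrm{tp}^v_T(u)).\tag{4}$$

**Infinite graphs.** Every countable rooted graph has the same two types in (4) as some finite one. To see this, identify the inner nodes that agree on both $\mathrm{tp}^u_T$ and $\mathrm{tp}^v_T$, keeping all facts. By induction on $t\le T$, this filtration preserves $\mathrm{tp}^u_t$ and $\mathrm{tp}^v_t$. It may create loops. To remove them, replace each inner node by two copies that inherit its facts with the roots, and let facts between inner nodes join opposite copies. This also preserves the types. Thus (4) extends $S$ to countable graphs, which we allow from now on.

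A homomorphism $\rho:K'\to K$ is *full* if every arc leaving $\rho(w)$ is the image of an arc leaving $w$. Full homomorphisms preserve $\mathrm{tp}_t$. If a root $p$ has only one preimage, they also preserve $\mathrm{tp}^p_t$, and then $S(K')=S(K)$ by (4).

**Unfolding.** Let $p$ be a root of $K$, called the *pivot*, and let $o$ be the other root. Let $F$ be a finite subgraph of $K$ that contains both roots. The *unfolding* $K'$ has three parts.

- The first part has a node $(z,\sigma)$ for each node $z$ of $F-p$ and each reduced walk $\sigma$ from $z$ in $K-p$ that does not begin with an arc of $F$. The nodes with trivial $\sigma$ carry a copy of $F-p$. In addition, $(z,\sigma)$ is joined to $(z,\sigma e)$ by an arc with the label of $e$. So this part is $F-p$ with trees attached.
- The second part has one tree for each component of $K-p$, namely the tree of reduced walks from a chosen node of that component.
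- The third part is the node $p$.

Let $\rho$ fix $p$ and send each walk to its last node. Each node $w\ne p$ receives the same facts with $p$ as $\rho(w)$. The graph $K'$ contains $F$, and we take the roots of $F$ as its roots.

The map $\rho$ is full and is the identity on $F$. It is bijective on the arcs leaving any node other than $p$. Since $\rho^{-1}(p)=\{p\}$, we have $S(K')=S(K)$.

A *colored pattern* is a finite anchored pattern whose nodes are colored by values of $\mathrm{tp}_T$. Homomorphisms between colored patterns preserve colors. Homomorphisms into a graph must send each node to a node of that type. The *size* of a pattern is its total number of nodes and facts.

**Lemma A.7 (descent).** *For every rooted graph $G$ and every $s$, there is a rooted graph $G^*$ with $S(G^*)=S(G)$ and the following property. A colored pattern of size at most $s$ maps to $G^*$ if and only if it maps to a colored theta pattern of size at most $s$ that maps to $G$.*

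*Proof.* Let $K_0=G$. Let $K_j$ be the unfolding of $K_{j-1}$ with pivot $p_j$, where the pivots alternate and $F$ consists of the two roots and no facts. Then $K_j-p_j$ is a forest. Put $G^*=K_{s+1}$.

Suppose a colored pattern of size at most $s$ maps to $G^*$. Let $F_j$ be its image in $K_j$, colored by types. Each $F_{j+1}$ maps onto the nodes and facts of $F_j$, and all the sizes lie between $2$ and $s$. So for some $j\ge1$ the map $F_{j+1}\to F_j$ is an isomorphism. Deleting either root from $F_j$ then leaves a forest. Hence $F_j$ is a theta pattern, and it maps to $G$.

Conversely, it suffices to lift a homomorphism $h$ from an anchored theta pattern through one unfolding. Send $h^{-1}(p)$ to $p$. The rest of the pattern is a forest. Lift each of its trees arc by arc, starting at the root $o$ if the tree contains it, and at any preimage of one node otherwise. Facts involving $p$ are preserved by construction. ∎

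An arc is *$t$-free* if no reduced walk of length at most $t$ that begins with it ends at a root. A graph is *rich* if for every arc there are infinitely many $T$-free arcs with the same start, the same label, and the same value of $\mathrm{tp}_T$ at the end.

**Lemma A.8 (isolation).** *Suppose a colored pattern $F$ maps to $K$. Then there is a rich graph $L$ with $S(L)=S(K)$ and a full homomorphism $L\to K$, such that:*

1. *$F$ is a subgraph of $L$, with the same roots and with colors equal to the types in $L$;*
2. *every arc that leaves an inner node of $F$ and does not belong to $F$ is $T$-free.*

*Proof.* Let $K_0$ be the blow-up of $K$ with countably infinitely many copies of every node, rooted at the first copies of $u$ and $v$. Its projection to $K$ factors into two full homomorphisms: first merge the copies of $v$, then merge all other copies. In each of them some root has only one preimage, so $S(K_0)=S(K)$. Embed $F$ in $K_0$ by sending its inner nodes to distinct non-root copies of their images.

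Let $K_j$ be the unfolding of $K_{j-1}$ relative to this $F$, with alternating pivots $p_j$. Put $L=K_{T+1}$. It remains to prove (2) and richness.

Call an arc of an unfolding *safe* if no reduced walk that begins with it arrives at $o$ without first arriving at $p$. The start of a walk does not count as an arrival. A reduced walk that moves away from $F$ in an attached tree keeps doing so until it goes to $p$. A walk can leave the second part only through $p$. This gives three facts.

- (a) At a node of $F-p$, every outgoing arc outside $F$ is safe.
- (b) At any node other than $p$, all but finitely many outgoing arcs are safe. The only possible exceptions are the arcs of $F$ and the tree arc that points towards $F$.
- (c) Every arc leaving $p$ has a safe lift, namely one that enters the second part.

Call an arc of $K_j$ *good* if it and its images in $K_{j-1},\dots,K_1$ are all safe. We claim that a reduced walk in $K_j$ that begins with a good arc needs at least $j$ steps to arrive at a root.

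This is trivial for $j=1$. In $K_{j+1}$, stop such a walk at its first arrival at a root. By safety, that root is $p_{j+1}$. The projection is locally bijective at the interior nodes of the walk, so its image in $K_j$ is reduced. The image begins with a good arc and ends at $p_{j+1}$, the non-pivot root of $K_j$. By safety it arrives at $p_j$ strictly earlier, and by induction this takes at least $j$ steps. The claim follows.

Thus the good arcs of $L$ are $T$-free. At an inner node of $F$, arcs outside $F$ project to arcs outside $F$, by local bijectivity. By (a) they are good, which proves (2).

Finally, let $w$ be a node of $K_j$. We claim that every arc of $K$ leaving the image of $w$ has infinitely many good lifts leaving $w$. This holds in $K_0$, where we regard all arcs as good. It passes to the next graph by local bijectivity and (b) if $w$ is not the pivot, and by (c) if it is. The projections preserve types, so $L$ is rich. ∎

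**Arc types.** Let $\tau_1(e)$ record the label of $e$, and whether $e$ ends at the first root, the second root or an inner node. If $e$ ends at a root, put $\tau_{t+1}(e)=\tau_1(e)$. If it ends at an inner node $w$, put

$$\tau_{t+1}(e)=\big(\tau_1(e),\ \{\tau_t(e')\mid e'\text{ leaves }w,\ e'\ne\bar e\}\big).$$

Each $\tau_t$ has finitely many possible values, and $\tau_{t+1}$ determines $\tau_t$. The *profile* of a rooted graph lists, for each root, the set of values $\tau_T(e)$ of the arcs leaving it.

**Lemma A.9.**

1. *The profile determines $\mathrm{tp}^u_T(v)$, and hence $S$.*
2. *Across all rich graphs, and for $1\le t\le T$, the value $\tau_t(e)$ of a $t$-free arc is determined by its label and by $\mathrm{tp}_{t-1}$ of its end.*

*Proof.* (1) Fix the profile. We prove two statements together.

- $A_t$, for $t\le T$: the types $\mathrm{tp}^u_t$ of both roots are determined.
- $B_t$, for $t<T$: for an arc $e$ from $z$ to $w$, the values $\tau_{t+1}(e)$ and $\mathrm{tp}^u_t(z)$ determine $\mathrm{tp}^u_t(w)$.

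Both are clear for $t=0$. Given $A_t$, applying $B_t$ to the arcs that leave a root yields $A_{t+1}$. For $B_{t+1}$, use $A_{t+1}$ if $w$ is a root. Otherwise, $B_t$ gives $\mathrm{tp}^u_t(w)$. A second application gives $\mathrm{tp}^u_t$ at the ends of the arcs $e'\ne\bar e$ that leave $w$. The remaining arc $\bar e$ ends at $z$, whose type is known.

(2) The case $t=1$ is immediate. Let $e$ be $(t+1)$-free with end $w$. All arcs $e'\ne\bar e$ leaving $w$ are $t$-free. By richness, they realize every pair of a label and a type that is listed in $\mathrm{tp}_t(w)$. The induction hypothesis now determines $\tau_{t+1}(e)$. ∎

**Witnesses.** For an arc $e$ leaving a root, we build a colored pattern $W(e)$. Start with the two roots, colored by their types, and with a copy of $e$ at depth $1$. Treat a copy $d$, at depth $i$, of an arc $d^\circ$ as follows.

- If $d^\circ$ ends at a root, then $d$ ends at the same root.
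- Otherwise, $d$ ends at a new inner node, colored by the type of the end of $d^\circ$. If $i<T$, consider the arcs that leave the end of $d^\circ$, other than its inverse. For each value of $\tau_{T-i}$ among them, choose one such arc and attach a copy of it to the new node. These copies are the *children* of $d$, and they have depth $i+1$.

No child is the inverse of its parent, since the same holds for the originals. The pattern $W(e)$ maps to the graph it was built from. Its size is bounded by a number $s$ that depends only on $T$ and $R$.

**Completing the proof.** Let $G$ and $H$ be rooted graphs that admit homomorphisms from the same colored theta patterns of size at most $s$. We show that $S(G)=S(H)$.

By Lemma A.7, the same colored patterns of size at most $s$ map to $G^*$ and to $H^*$. There are finitely many of them up to isomorphism. Let $F$ be their union, glued at the roots and otherwise disjoint. Apply Lemma A.8 with this $F$ to $G^*$ and to $H^*$, obtaining $L_G$ and $L_H$. By Lemma A.9(1), it suffices to show that these graphs have the same profile.

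Let $e$ leave a root of $L_G$. The pattern $W(e)$ maps to $L_G$ and hence to $G^*$. So it is one of the parts of $F$, and thus a subgraph of $L_H$. We claim that each copy $d$ at depth $i$ satisfies

$$\tau_{T-i+1}(d)\text{ in }L_H\ =\ \tau_{T-i+1}(d^\circ)\text{ in }L_G.$$

We use downward induction on $i$. The claim is clear if $i=T$ or if $d$ ends at a root. Otherwise put $t=T-i$, and let $w$ and $w^\circ$ be the ends of $d$ and $d^\circ$. By induction, the children of $d$ realize exactly the values of $\tau_t$ that are listed in $\tau_{t+1}(d^\circ)$.

Any other arc $e'\ne\bar d$ leaving $w$ lies outside $F$, and so it is $T$-free. The nodes $w$ and $w^\circ$ have the same type, and $L_G$ is rich. Hence some $T$-free arc leaving $w^\circ$, different from the inverse of $d^\circ$, has the same label as $e'$ and the same $\mathrm{tp}_{t-1}$ at its end. By Lemma A.9(2), the value $\tau_t(e')$ is already listed in $\tau_{t+1}(d^\circ)$. This proves the claim.

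The case $i=1$ shows that $\tau_T(e)$ occurs at the same root of $L_H$. By symmetry the profiles agree, and so $S(G)=S(H)$.

Now put $k=s+T$. Decompose a colored theta pattern of size at most $s$ as in Lemma A.2. Whether it maps to $(G,u,v)$ is determined by $\mathrm{tp}_k(u)$, $\mathrm{tp}_k(v)$, and the set $\Gamma$ of traces of the $u$–$v$ walks of length at most $k$, with nodes colored by $\mathrm{tp}_k$. These data therefore determine $S$.

If $\Gamma$ is nonempty, it already records the types of both roots. If $\Gamma$ is empty for both $(G,u,v)$ and $(H,u',v')$, then in each graph the roots are at distance greater than $T$. In that case (4) gives

$$S(G,u,v)=S(G\sqcup H,u',v)=S(H,u',v').$$

Thus $S$ is a function of $\Gamma$ alone. There are finitely many possible traces, and membership of each one in $\Gamma$ is a nested path query. ∎

### A.5 Proof of Proposition 5.5

Over the relation types $r_1,r_2,r_3,t$, let

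$$\varphi(x,y)=t(x,y)\ \wedge\ \forall z\,\big(t(z,y)\to z=x\big)\ \wedge\ \exists z\,\big(r_1(x,z)\wedge r_2(x,z)\wedge r_3(x,z)\big).$$

**Computability from both ends.** Let $\mathsf{src}$ hold exactly at the source. Let $\mathsf{one}$ hold at the nodes with at most one incoming $t$-fact. For a formula $\mu$, put

$$\chi[\mu]=\mu\wedge\langle r_1\rangle\big(\langle r_2^-\rangle\mu\wedge\langle r_3^-\rangle\mu\big).$$

Suppose $\mu$ holds at no more than one node. Then $\chi[\mu]$ holds at $w$ exactly when $w$ satisfies $\mu$ and has a common successor along $r_1$, $r_2$ and $r_3$.

With source $x$, the classifier is $\mathsf{one}\wedge\langle t^-\rangle\chi[\mathsf{src}]$, evaluated at $y$. With source $y$, it is $\chi[\langle t\rangle(\mathsf{src}\wedge\mathsf{one})]$, evaluated at $x$. Both are graded modal formulas over $G^+$. Every such formula is computed by a sum-aggregation C-MPNN without readout [2; 8, Theorem 5.2].

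**The graph.** Take three distinct nonzero linear forms $\ell_1,\ell_2,\ell_3$ on $\mathbb F_2^3$. Build a graph with nodes $a$ and $\tilde a$ for each $a\in\mathbb F_2^3$. Its facts are $t(a,\tilde a)$ for every $a$, and $r_i(a,b)$ whenever $a\ne b$ and $\ell_i(a)=\ell_i(b)$.

Let $G$ be the disjoint union of two such graphs, the first with linearly independent forms and the second with $\ell_3=\ell_1+\ell_2$. Let $(u,v)$ and $(u',v')$ be the pairs $(0,\tilde 0)$ in the two parts. The kernels of the three forms share a nonzero vector only in the second part. So $\varphi$ fails at $(u,v)$ and holds at $(u',v')$.

The partition of $G$ into the nodes with and without a tilde is equitable. Hence $u$ and $u'$ have equal unconditioned colors, as do $v$ and $v'$, and the trace of a walk is determined by its labels.

A walk from $0$ to $\tilde0$ consists of steps $r_i$, steps $r_i^-$ and round trips $tt^-$, followed by a final step $t$. Let $A_i$ be the adjacency matrix of $r_i$ on $\mathbb F_2^3$, which is symmetric. The number of walks with given labels is the $(0,0)$ entry of the corresponding product of the matrices $A_i$.

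For each linear form $\ell$, the character $a\mapsto(-1)^{\ell(a)}$ is an eigenvector of $A_i$. Its eigenvalue is $3$ if $\ell\in\{0,\ell_i\}$, and $-1$ otherwise. The $(0,0)$ entry of a product is the average, over the eight characters, of the products of these eigenvalues. This average is the same for every choice of three distinct nonzero forms. Therefore $\mathsf{bf}(u,v)=\mathsf{bf}(u',v')$. ∎
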